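# A SHARP QUASI-POLYNOMIAL BOUND FOR DISCRETIZED BOUNDARY VALUE PROBLEMS OF AFFINE DIFFERENTIAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-point boundary value problems for affine differential variational inequalities with $n$ states, box constraints, a P-matrix and bounded time-dependent coefficients. For fixed horizon, dimensions and coefficient bounds, we show that a Runge-Kutta discretization with $N$ steps has at most $2^{(1+o(1))(\log_2N)^n/n!}$ isolated solutions. For rational data its whole solution set can be computed in quasi-polynomial time. For every $n\ge2$, a single problem with $C^\infty$ coefficients attains the bound on dyadic grids, including the constant $1/n!$, with solutions that all attract the semismooth Newton method. For $n\ge3$, solvability of the discrete problem cannot be decided in polynomial time unless the Exponential Time Hypothesis fails.

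**Key words:** *differential variational inequality, boundary value problem, Runge-Kutta methods, semismooth Newton, active sets, lower bounds*

**Mathematics Subject Classification:** *90C33, 65K15, 65L10, 68Q17*

## 1 Introduction

An affine differential variational inequality (DVI) with two-point boundary conditions is a system

$$\begin{aligned}\dot x(t)&=R(t)x(t)+f(t)+B(t)u(t),\qquad t\in[0,T],\\ u(t)&\in\mathcal S(K,G(x(t),\cdot)),\\ c^0&=C_0x(0)+C_1x(T).\end{aligned}\tag{1.1}$$

Here $x(t)\in\mathbb R^n$, $K\subseteq\mathbb R^m$ is a box and $G(x,u)=d+Dx+Eu$. The set $\mathcal S(K,G(x,\cdot))$ consists of all $u\in K$ with $G(x,u)^T(v-u)\ge0$ for every $v\in K$. The general theory of DVIs is due to Pang and Stewart [13].

Steffensen [17] combines Runge-Kutta time-stepping with a semismooth Newton method. For initial value problems she gives conditions under which each step is uniquely solvable and the Newton iteration converges locally. A related Newton method is analysed by Chen and Xiang [4]. The experiments in [17], however, concern boundary value problems, for which all $N$ steps are solved together. A theory for that case and a globalization of the method are left there as open tasks.

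We ask how much of the uniqueness survives, and what a global method must cost. The discrete problem has $3^{mN}$ candidate active sets, and we know of no earlier general bound that is subexponential in $N$. Work on related chain structures points to exponential behaviour. A composition of $N$ piecewise affine maps in fixed dimension can have $2^{\Omega(N)}$ pieces [12, 20], and fixed point problems for such compositions are PPAD-hard [6]. These constructions use steps that are far from the identity, so they do not describe mesh refinement on a fixed horizon. Positive results concern constant coefficients in continuous time [16] or random coefficients [9]. Mesh-dependent iteration counts for obstacle problems are studied in [14].

Under mesh refinement the answer turns out to be neither polynomial nor exponential. Let $E$ be a P-matrix, fix $n$, $m$, $T$ and a bound on the coefficients, and write $L=\log_2N$.

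1. The discrete trajectories realize at most $2^{L^n/n!+O(L^{n-1})}$ sequences of active sets. This also bounds the number of isolated solutions (Theorem 2.6) and, up to a polynomial factor, the time needed to compute all solutions for rational data (Theorem 3.2).
2. For every $n\ge2$ there is one problem, with $C^\infty$ coefficients, $m=n$ and $E=I$, that has $2^{L^n/n!-O(L^{n-1}\log L)}$ regular discrete solutions as $N\to\infty$ through powers of two (Theorem 4.4).
3. For $n\ge3$ and $m=n$, the Exponential Time Hypothesis rules out deciding solvability in time $2^{o((\log\Sigma)^{n-1})}$, where $\Sigma$ is the input length (Theorem 4.6).

Section 2 contains the upper bound. It halves the time interval, as in the analysis of parametric shortest paths [3, 8] and of the Tower of Hanoi with several pegs [19]. It also charges each intersection to the smaller of two objects, a standard device in computational geometry [2]. Section 3 gives the algorithm and Section 4 the two examples. They use the compute-and-uncompute principle of reversible computation [1], in a recursion of Frame–Stewart type [18].

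### 1.1 Applications

Consider a linear-quadratic differential Nash game with constant coefficients, $\nu$ players, $n_0$ states and box-constrained controls. Its Pontryagin conditions have the form (1.1) with $n=(\nu+1)n_0$. Both test problems of [17] lead to $n=3$ and a P-matrix $E$: the first for positive regularization parameters, the second after passing to current-value adjoints. Our upper bounds apply to such systems. We do not claim that the examples of Section 4 arise from games.

The proof of the upper bound also counts the activation patterns of residual ReLU networks with fixed width and bounded distortion, see Remark 2.7.

## 2 Active Sets of the Runge-Kutta Time-Stepping Scheme

Logarithms are to base two, and $|\cdot|$ is the Euclidean norm. Let $h=T/N$, let $(a_{ij},\omega_i,c_i)$ be a fixed Butcher tableau, and put $t_{ki}=(k-1+c_i)h$. For $k=1,\dots,N$, the scheme of [17] is

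$$\begin{aligned}X^{ki}&=x^{k-1}+h\sum_ja_{ij}V^{kj},& V^{ki}&=R(t_{ki})X^{ki}+f(t_{ki})+B(t_{ki})u^k,\\ x^k&=x^{k-1}+h\sum_i\omega_iV^{ki},& u^k&\in\mathcal S(K,G(x^k,\cdot)).\end{aligned}$$

**Assumption 2.1.**

1. $K=\prod_j[\alpha_j,\beta_j]$ with $-\infty\le\alpha_j<\beta_j\le\infty$, and $E$ is a P-matrix, that is, all its principal minors are positive.
2. $R$, $f$ and $B$ are bounded on $[0,T]$.
3. $\sum_i\omega_i=1$ and $0\le c_i\le1$.

The first condition covers positive definite matrices and strictly diagonally dominant matrices with positive diagonal, the two classes used in the convergence theorems of [17]. It implies that $\mathcal S(K,G(x,\cdot))$ is a single point $U(x)$ and that $U$ is globally Lipschitz continuous [7, Section 3.5].

For small $h$ the linear stage equations have a uniformly bounded inverse. Eliminating the stages gives

$$x^k=x^{k-1}+h\,(R_kx^{k-1}+f_k+B_ku^k),\qquad u^k=U(x^k).\tag{2.1}$$

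There is a constant $\Gamma$, independent of $h$ and $k$, that bounds $\|R_k\|$ and the Lipschitz constant of $B_kU$. We always assume $h\Gamma\le1/2$.

A *trajectory* is a solution of (2.1) with arbitrary $x^0$. The *discrete problem* asks for a trajectory with

$$C_0x^0+C_1x^N=c^0.\tag{2.2}$$

At step $k$, each component $j$ of $u=u^k$ and $G=G(x^k,u^k)$ satisfies exactly one of

$$u_j=\alpha_j,\ G_j\ge0;\qquad \alpha_j<u_j<\beta_j,\ G_j=0;\qquad u_j=\beta_j,\ G_j\le0.\tag{2.3}$$

The list of these alternatives is the *active set* of the step. It takes at most $q=3^m$ values.

Let $I=[a,b]$ be an interval of integers with $0\le a<b\le N$. Its *length* is $b-a$. The *pattern* of a trajectory on $I$ is the sequence of its active sets at the steps $a+1,\dots,b$. For $t\in I$, a *cell of $I$ at time $t$* is the nonempty set of states $x^t$ of all trajectories that have a given pattern on $I$.

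**Lemma 2.2.** *Let $\kappa=e^{3\Gamma T}$.*

1. *For each $t$, every point of $\mathbb R^n$ is the state $x^t$ of exactly one trajectory. Any two trajectories satisfy $|x^t-y^t|\le\kappa|x^s-y^s|$ for all $s,t$.*
2. *The cells of $I$ at a time $t\in I$ are convex and pairwise disjoint. For $s\in I$, the map $x^t\mapsto x^s$ is affine on each of them.*

*Proof.* Write (2.1) as $(\mathrm{id}-hB_kU)(x^k)=(\mathrm{id}+hR_k)x^{k-1}+hf_k$. Each side is the identity plus a map with Lipschitz constant at most $h\Gamma\le1/2$. Hence the step is a bijection. The step and its inverse have Lipschitz constant at most $(1+h\Gamma)/(1-h\Gamma)\le e^{3h\Gamma}$. This proves the first part and the disjointness.

For a fixed pattern on $I$, the vectors $(x^a,\dots,x^b,u^{a+1},\dots,u^b)$ form a convex set, because the state equation and (2.3) are linear. The projection of this set to any $x^t$, $t\in I$, is linear and injective. The second part follows. □

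We shall count cells that are close to each other and large in $j$ directions, by downward induction on $j$. Let $\mathbb B^j$ be the closed unit ball of $\mathbb R^j$. A *$j$-disc of radius $r$* is the image of $\mathbb B^j$ under a map $\xi\mapsto z+rV\xi$, where $V$ has orthonormal columns. A $0$-disc is a point.

**Definition 2.3.** A *$j$-bundle* is a family of distinct cells of one interval at one time with the following property: for some $r>0$, each cell contains a $j$-disc of radius $r$, and all these discs lie in one ball of radius $12r$. We denote by $Q_j(\ell)$ the least positive integer that bounds the size of all $j$-bundles of intervals of length at most $2^\ell$.

Since $r$ may be large, all cells of an interval at a given time form a $0$-bundle. The next lemma provides a common cross-section for discs that nearly coincide.

**Lemma 2.4.** *Let $\varphi_\nu(\xi)=z_\nu+W_\nu\xi$ be finitely many affine maps $\mathbb B^j\to\mathbb R^n$, and let $Y_\nu$ be the range of $W_\nu$. Suppose that, for some $r>0$,*

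$$|W_\nu\xi|\ge r|\xi|,\qquad|\varphi_\nu(\xi)-\varphi_\mu(\xi)|\le r/8\qquad\text{for all }\nu,\mu\text{ and }\xi\in\mathbb B^j.$$

*Then there are an affine subspace $H$ of dimension $n-j$ and points $p_\nu\in H$ such that*

*(a) $p_\nu+y\in\varphi_\nu(\mathbb B^j)$ for all $y\in Y_\nu$ with $|y|\le r/2$;*

*(b) $|p_\nu-p_\mu|\le r/4$;*

*(c) $|y|+|s|\le2|y+se|$ for all $y\in Y_\nu$, $s\in\mathbb R$ and unit vectors $e$ parallel to $H$.*

*Proof.* Put $H=z_1+Y_1^\perp$. The pseudoinverse $W_1^\dagger$ has norm at most $1/r$. So the map $\xi\mapsto-W_1^\dagger(\varphi_\nu(\xi)-\varphi_1(\xi))$ sends $\mathbb B^j$ into $\frac18\mathbb B^j$ and has a fixed point $\xi_\nu$ there. Let $p_\nu=\varphi_\nu(\xi_\nu)$. The fixed point equation says $W_1^\dagger(p_\nu-z_1)=0$, that is, $p_\nu\in H$. Part (a) follows from $|\xi_\nu|\le1/8$.

The vector $p_\nu-z_1$ is the orthogonal projection of $\varphi_\nu(\xi_\nu)-\varphi_1(\xi_\nu)$ onto $Y_1^\perp$. Its length is therefore at most $r/8$, which gives (b).

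Comparing the values at $\xi$ and $-\xi$ shows $\|W_\nu-W_1\|\le r/8$. For $y=W_\nu\xi$ we obtain $|e^Ty|=|e^T(W_\nu-W_1)\xi|\le|y|/8$. Hence

$$|y+se|^2\ge\tfrac78(|y|^2+s^2)\ge\tfrac14(|y|+|s|)^2.\qquad\square$$

**Lemma 2.5.** *Let $C=(20\kappa)^{2n^2}$. Then*

$$Q_{n-1}(\ell)\le Cq\,2^\ell,\qquad Q_j(\ell)\le Cq\,2^\ell\prod_{i=0}^{\ell-1}Q_{j+1}(i)\quad(0\le j\le n-2).$$

*Proof.* We first divide a bundle into classes of nearly coinciding discs. We then bound the size of a class by halving the interval repeatedly.

*Step 1.* Take a $j$-bundle of an interval $I$ of length at most $2^\ell$, where $j\le n-1$, with discs of radius $r$. Give the space of affine maps $\mathbb B^j\to\mathbb R^n$ the supremum norm. Its dimension is at most $n^2$, and the parametrizations of the discs lie in a ball of radius $12r$. By the usual volume estimate, this ball is covered by at most $(1+384\kappa^2)^{n^2}\le C$ balls of radius $r/(16\kappa^2)$. So the bundle splits into at most $C$ classes of diameter at most $r/(8\kappa^2)$. Fix one class $\mathcal F$.

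Move the discs of $\mathcal F$ along the trajectories to any time $t\in I$. By Lemma 2.2 their parametrizations remain affine, and they satisfy the hypotheses of Lemma 2.4 with $r'=r/\kappa$ in place of $r$. Thus that lemma applies at every $t\in I$ without further subdivision.

*Step 2.* For a subinterval $J\subseteq I$, let $P(J)$ be the number of distinct restrictions to $J$ of the patterns in $\mathcal F$. If $J$ has length one, then $P(J)\le q$. Suppose that $J$ is split at a time $t$ into intervals $J'$ and $J''$ of length at most $2^i$. We claim that

$$P(J)\le\big(P(J')+P(J'')\big)\cdot\begin{cases}1,&j=n-1,\\ Q_{j+1}(i),&j\le n-2.\end{cases}\tag{2.4}$$

Since $|\mathcal F|=P(I)$, induction on $i$ then proves the lemma.

Choose one member $\nu\in\mathcal F$ for each of the $P(J)$ restrictions. At time $t$, its cell lies in one cell of $J'$ and in one cell of $J''$. Regard $\nu$ as an edge between these two cells. This gives a simple bipartite graph with $P(J)$ edges and $P(J')+P(J'')$ vertices. Let $H$, $Y_\nu$ and $p_\nu$ be given by Lemma 2.4 at time $t$. The points $p_\nu$ are distinct, and $p_\nu$ lies in both ends of the edge $\nu$.

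If $j=n-1$, then $H$ is a line. The cells of $J'$ meet it in disjoint intervals, and so do those of $J''$. As we pass through the points $p_\nu$ in order, the first end changes at most $P(J')-1$ times and the second at most $P(J'')-1$ times. This proves (2.4) in this case.

*Step 3.* Let $j\le n-2$. It suffices to show that every nonempty subgraph has a vertex of degree at most $Q_{j+1}(i)$, since we can then delete such vertices one at a time. We may assume that all degrees in the subgraph are at least two.

Define the *size* of a vertex as the diameter of the set of points $p_\nu$ on its edges in the subgraph. Let $X$ be a vertex of least size $\delta$. By (b), $0<\delta\le r'/4$.

Let $\nu$ be an edge at $X$, with other end $X_\nu$. The size of $X_\nu$ is at least $\delta$, so $X_\nu$ contains a point of $H$ at distance at least $\delta/2$ from $p_\nu$. Let $e$ be the unit vector from $p_\nu$ towards this point. By (a) and convexity,

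$$X_\nu\supseteq\{p_\nu+y+se:\ y\in Y_\nu,\ s\ge0,\ |y|+s\le\delta/2\}.$$

By (c), this set contains the $(j+1)$-disc with centre $p_\nu+\frac\delta4e$ and radius $\delta/8$ that is parallel to $Y_\nu+\mathbb Re$. This disc lies within $\delta/2$ of $p_\nu$, and the points $p_\nu$ on the edges at $X$ lie within $\delta$ of each other. So all these discs lie in one ball of radius $3\delta/2=12\cdot\delta/8$.

The neighbours $X_\nu$ are distinct cells of the same interval, $J'$ or $J''$, at time $t$. They therefore form a $(j+1)$-bundle, and the degree of $X$ is at most $Q_{j+1}(i)$. □

**Theorem 2.6.** *Let Assumption 2.1 hold, and let $h$ be so small that the scheme takes the form (2.1) with $h\Gamma\le1/2$. Put $\ell=\lceil\log N\rceil$ and $\gamma=\log q+2n^2\log(20\kappa)$. The number $\mathcal P$ of patterns on $[0,N]$ satisfies*

$$\log\mathcal P\le\sum_{i=1}^n\left[\binom\ell i+\gamma\binom\ell{i-1}\right].\tag{2.5}$$

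*The discrete problem has at most $\mathcal P$ isolated solutions. For fixed $n,m,\Gamma,T$, the right-hand side of (2.5) is $(\log N)^n/n!+O((\log N)^{n-1})$.*

*Proof.* Lemma 2.5 gives $\log Q_{n-1}(\ell)\le\ell+\gamma$ and

$$\log Q_j(\ell)\le\ell+\gamma+\sum_{i<\ell}\log Q_{j+1}(i)\qquad(j\le n-2)$$

for all $\ell\ge0$. Since $\sum_{i<\ell}\binom ik=\binom\ell{k+1}$, induction on $k$ yields

$$\log Q_{n-k}(\ell)\le\sum_{i=1}^k\left[\binom\ell i+\gamma\binom\ell{i-1}\right].$$

Now take $k=n$ and use $\mathcal P\le Q_0(\ell)$. The solutions of (2.1), (2.2) with a given pattern form a convex set, which contains at most one isolated solution. □

**Remark 2.7.** Only Lemma 2.2 was used. Hence (2.5) holds for any composition of $N$ bijections of $\mathbb R^n$, each affine on the parts of a partition into $q$ convex sets, provided that all consecutive subcompositions and their inverses are $\kappa$-Lipschitz. This includes residual ReLU networks of fixed width whose residual blocks have Lipschitz constants at most $1/2$ with bounded sum.

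## 3 Semismooth Newton Method and Global Solution

Let $z=(x^0,\dots,x^N,u^1,\dots,u^N)$. Following [17], we collect the state equations, the boundary condition and the equations

$$u^k-\Pi_K\big(u^k-G(x^k,u^k)\big)=0$$

in one piecewise affine system $F(z)=0$, where $\Pi_K$ is the projection onto $K$. In an element of the generalized Jacobian $\partial F(z)$, the derivative of the $k$-th projection is a diagonal matrix $\Lambda_k$ with entries in $[0,1]$. Each entry is the ordinary derivative wherever that exists.

**Definition 3.1.** A solution $z$ is *regular* if every element of $\partial F(z)$ is nonsingular.

A regular solution is isolated [5], and the semismooth Newton method converges to it from all sufficiently close starting points [15]. Keeping the stages as unknowns adds an invertible block and does not affect regularity.

Theorem 2.6 yields a method that needs neither a starting point nor regularity.

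**Algorithm 1**: Enumeration of Active Sets

> Let $\mathcal L_0$ consist of the empty sequence.
>
> **for** $k=1,\dots,N$ **do**: Append each of the $q$ active sets to each sequence in $\mathcal L_{k-1}$. Let $\mathcal L_k$ consist of those extensions for which the state equations and the conditions (2.3) at the steps $1,\dots,k$ are feasible, with $x^0$ free.
>
> For each sequence in $\mathcal L_N$, add (2.2) and output the resulting linear system if it is feasible.

**Theorem 3.2.** *Fix $n,m,\Gamma,T$. Let the assumptions of Theorem 2.6 hold, and let the data of (2.1), (2.2), including $K,d,D,E$, be rational with total binary length $\Sigma$. Algorithm 1 represents the solution set as a disjoint union of convex sets in time*

$$2^{(\log N)^n/n!+O((\log N)^{n-1})}\,\Sigma^{O(1)}.$$

*Proof.* The list $\mathcal L_k$ is the set of patterns on $[0,k]$. Each of them extends to a pattern on $[0,N]$, so $|\mathcal L_k|\le\mathcal P$. The algorithm thus makes at most $(qN+1)\mathcal P$ feasibility tests. Each test concerns linear equations and weak or strict linear inequalities. It is decided in polynomial time by the linear program that maximizes a common slack, bounded by one, in the strict inequalities. □

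## 4 Worst-Case Examples

Both examples have $T=1$, $m=n$, $K=[0,\infty)^n$, $R=0$, $d=0$, $D=-I$ and $E=I$. With $y^+=\max(y,0)$, the DVI becomes

$$\dot x=f(t)+B(t)u,\qquad u=x^+.\tag{4.1}$$

We build its flow from *shears*

$$x_i\leftarrow x_i+b\,(x_j-\theta)^++\tau,\qquad i\ne j.$$

Such a shear *tests* $x_j$ against the *threshold* $\theta$. Its inverse is the shear with parameters $-b,\theta,-\tau$. We fix $g\in(0,1/4]$ and only use shears with $|b|\le2g$.

A *word* $W$ is a finite sequence of shears, and we also write $W$ for the composed map. Its *margin* at $x$ is the least value of $|x_j-\theta|$ that occurs in a test during the run from $x$. The inverse word has the same margin at $W(x)$.

Multiplying all $\theta$ and $\tau$ by $\varepsilon>0$ gives the *scaled* word $W^\varepsilon$. It satisfies $W^\varepsilon(\varepsilon x)=\varepsilon W(x)$. At corresponding points, scaling preserves derivatives and multiplies margins by $\varepsilon$.

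**Definition 4.1.**

1. A word $\Phi$ of length $p$ is a *comb* with a finite set $Z$ of *teeth* if the map $\Phi$ leaves $x_3,\dots,x_n$ unchanged and the following holds for each $z\in Z$. The margin at $ze_1$ is at least $g^{2p}$, and
$$|z|\le1-g^p,\qquad\Phi(ze_1)=ze_1,\qquad|\sigma_z|\ge g^p,\quad\text{where }\sigma_z:=\partial_1\Phi_2(ze_1).$$
2. A word $S$ of length $p'$ is a *kick* with a finite set $Z'\subset[-1,1]$ of *zeros* if it never tests $x_1$, its map is $S(x)=x+\psi(x)e_1$, and the following holds for each $\zeta\in Z'$. The margin at $\zeta e_2$ is at least $g^{2p'}$, and
$$\psi(\zeta e_2)=0,\qquad|\partial_2\psi(\zeta e_2)|\ge g^{p'}.$$

Neither $\psi$ nor the margin of a kick depends on $x_1$. The next lemma replaces every tooth by a copy of $Z'$, at the price of running the comb twice.

**Lemma 4.2.** *Let $\Phi$ and $S$ be as in Definition 4.1, with $4gp\le1$, and put $\varepsilon=g^{3p+1}$. Then $\Phi'=\Phi^{-1}\circ S^\varepsilon\circ\Phi$ is a comb of length $2p+p'$ with teeth*

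$$z'=z+\varepsilon\zeta/\sigma_z,\qquad z\in Z,\ \zeta\in Z'.$$

*In the run from $z'e_1$, the tests of the first factor $\Phi$ have the same outcomes as from $ze_1$. The tests of $S^\varepsilon$ have the same outcomes as those of $S$ from $\zeta e_2$.*

*Proof.* In the maximum norm, every initial part of $\Phi$ has Lipschitz constant at most $(1+2g)^p<2$. On the ball of radius $g^{2p}/4$ around $ze_1$, the outcomes of all tests are therefore constant, $\Phi$ is affine, and its margin is at least $g^{2p}/2$.

We have $|z'-z|\le g^{2p+1}\le g^{2p}/4$. Hence $|z'|\le1-g^{2p+p'}$, and the coordinates $2,\dots,n$ of $\Phi(z'e_1)$ are $(\varepsilon\zeta,0,\dots,0)$. The word $S^\varepsilon$ fixes this point, with the stated outcomes and with margin at least

$$\varepsilon g^{2p'}\ge g^{2(2p+p')}.$$

The last factor retraces the first. So $\Phi'$ fixes $z'e_1$ and has the required margin there.

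All three factors leave $x_3,\dots,x_n$ unchanged. Let $J$ be the Jacobian of $\Phi$ at $z'e_1$ within the $(x_1,x_2)$-plane. Shears preserve volume, so $\det J=1$ and $(J^{-1})_{21}=-J_{21}=-\sigma_z$. With $\psi'=\partial_2\psi(\zeta e_2)$, the corresponding Jacobian of $\Phi'$ is $J^{-1}(I+\psi'e_1e_2^T)J$. Its $(2,1)$ entry is $-\psi'\sigma_z^2$, of modulus at least $g^{2p+p'}$. □

The simplest kicks add to $x_1$ the sawtooth function

$$-g\,2^{-r-1}+g\,x_2^++2g\sum_{i=1}^{2^r-1}(-1)^i(x_2-i2^{-r})^+.\tag{4.2}$$

This takes $2^r$ shears. The zeros are $(i-\frac12)2^{-r}$ for $1\le i\le2^r$. At each of them the slope is $\pm g$ and the margin is $2^{-r-1}\ge g^{2\cdot2^r}$, so (4.2) is a kick.

A scaled copy of this word, on any pair of coordinates, is a *ruler of order $r$*. Its *reading* in a run is the number of its thresholds below the tested value. At the $i$-th zero the reading is $i$.

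**Lemma 4.3.** *Let $n\ge2$, $\ell\ge0$, $p_n(\ell)=2^\ell(\ell+1)^{n-1}$ and $4gp_n(\ell)\le1$. There is a comb $\Phi_{n,\ell}$ in $\mathbb R^n$ with the following properties.*

1. *It has length at most $p_n(\ell)$ and has $2^{\binom\ell n}$ teeth.*
2. *It contains marked rulers whose orders $r_1,r_2,\dots$ add up to $\binom\ell n$. Every combination of readings in $\prod_i\{1,\dots,2^{r_i}\}$ occurs for exactly one tooth.*
3. *If $n$ is fixed and $1/g$ is a power of two, its parameters are dyadic numbers with $O(p_n(\ell)\log(1/g))$ bits. They can be computed in time polynomial in this quantity.*

*Proof.* Let $\Phi_{n,0}$ be the shear $x_2\leftarrow x_2+g(x_1+1)^+-g$, with the single tooth $0$ and no marked ruler. We obtain $\Phi_{n,r+1}$ by applying Lemma 4.2 to $\Phi_{n,r}$ and a kick $S$ with $2^{\binom r{n-1}}$ zeros.

For $n=2$, let $S$ be the ruler (4.2), and mark it. For $n\ge3$, let $\Psi$ be $\Phi_{n-1,r}$ acting on $(x_2,\dots,x_n)$. Let $S$ consist of $\Psi$, then the shear $x_1\leftarrow x_1+g(x_3+1)^+-g$, then $\Psi^{-1}$. This word never tests $x_1$, and its map changes only $x_1$. At a tooth $\zeta$ of $\Psi$, the middle shear sees $x_3=0$. Hence $\psi=0$ and $\partial_2\psi=g\sigma_\zeta$ there, and the middle test has margin one. So $S$ is a kick whose zeros are the teeth of $\Psi$. It inherits the marks of its first factor $\Psi$.

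In $\Phi_{n,r+1}$ we keep the marks of the first factor $\Phi_{n,r}$ and those of $S^\varepsilon$. By the last assertion of Lemma 4.2, the readings at $z'$ are those at $z$ together with those at $\zeta$. In particular the new teeth are distinct. The identity $\binom rn+\binom r{n-1}=\binom{r+1}n$ now gives part 2 and the number of teeth. The length bound follows from

$$2p_2(r)+2^r\le p_2(r+1),\qquad2p_n(r)+2p_{n-1}(r)+1\le p_n(r+1)\quad(n\ge3).$$

Finally, every parameter is a number with $O(\ell+\log(1/g))$ bits, multiplied by at most $n$ scale factors $g^{3p+1}$ with $p\le p_n(\ell)$. This proves part 3. □

To realize a shear in (4.1), we split it into three *moves*:

- translation by $-\theta e_j$;
- the map $x_i\leftarrow x_i+b\,x_j^+$;
- translation by $\theta e_j+\tau e_i$.

Translations are produced by $f$. The middle move is produced by a multiple of $e_ie_j^T$ in $B$. During that move $x_j$ is constant, and so is $u_j$.

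### 4.1 Example 1

The first example uses the separated boundary conditions

$$x_2(0)=\dots=x_n(0)=0,\qquad x_2(1)=0.\tag{4.3}$$

**Theorem 4.4.** *Let $n\ge2$, and fix a Runge-Kutta method as in Assumption 2.1. There are $f,B\in C^\infty[0,1]$, independent of the grid, such that the discretization of (4.1), (4.3) with $N=2^L$ steps has at least*

$$2^{L^n/n!-O(L^{n-1}\log L)}$$

*regular solutions as $L\to\infty$.*

*Proof.* We modify the combs so that they are the identity near the origin. We then run them one after another on rapidly decreasing scales.

*Step 1: the words.* For $\ell\ge1$, take $\Phi=\Phi_{n,\ell}$ with a parameter $g=g_\ell$ to be chosen. Apply Lemma 4.2 once more, using the kick of length two

$$\psi=-g(x_2+\tfrac12)^++2g(x_2+\tfrac14)^+,\qquad Z'=\{0\}.$$

The resulting word has the same teeth as $\Phi$. For one tooth $z$, let $s_*=z-\varepsilon/\sigma_z$, with $\varepsilon$ as in that lemma. As in its proof, $\Phi$ has positive margin at $s_*e_1$, and $\Phi_2(s_*e_1)=-\varepsilon$. Since $\psi$ vanishes for $x_2\le-1/2$, the new word is the identity near $s_*e_1$ and has positive margin there.

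Move the origin to $s_*e_1$ and scale by a factor $\varepsilon_\ell>0$. We obtain a word $W_\ell$ of length at most $4p_n(\ell)$ with two properties.

- It is the identity, with positive margin, on an open neighbourhood $O_\ell$ of $0$.
- It has $2^{\binom\ell n}$ fixed points $ze_1$ with $|z|\le2\varepsilon_\ell$, positive margin and $\partial_1(W_\ell)_2\ne0$. We still call them teeth.

We require $\varepsilon_\ell$ to be so small that these teeth lie in $O_1\cap\dots\cap O_{\ell-1}$.

*Step 2: the coefficients.* Choose $\chi\in C^\infty(\mathbb R)$ with support in $[1,3]$ and $\sum_{k\in\mathbb Z}\chi(t+k)=1$. A mollified indicator function of $[3/2,5/2]$ will do. Let $\Delta_\ell$ be the largest power of two not exceeding $1/(48p_n(\ell)(\ell+1)^2)$.

Give each move of $W_\ell$ a time slot of length $4\Delta_\ell$. Place the slots of $W_1,W_2,\dots$ consecutively, starting at $t=0$. Their total length is at most $\sum_{\ell\ge1}(\ell+1)^{-2}<1$. In a slot that starts at $t_0$, use the pulse

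$$\pi(t)=\Delta_\ell^{-1}\chi\big((t-t_0)/\Delta_\ell\big).$$

Put $f=\pi v$ and $B=0$ for a translation by $v$. Put $f=0$ and $B=\pi b\,e_ie_j^T$ for a middle move. Outside the slots, $f$ and $B$ vanish.

Let $h=2^{-L}\le\Delta_\ell$. Then $h$ divides $\Delta_1,\dots,\Delta_\ell$, and every slot of $W_1,\dots,W_\ell$ is a union of steps. For each of their pulses, the summation property of $\chi$ gives

$$h\sum_k\sum_i\omega_i\,\pi(t_{ki})=\sum_i\omega_i=1.$$

Only steps within the slot contribute, because $0\le c_i\le1$. So the scheme performs these moves exactly. Its map $x^0\mapsto x^N$ is $\mathcal R_h\circ\mathcal W_\ell$, where $\mathcal W_\ell=W_\ell\circ\dots\circ W_1$ and $\mathcal R_h$ consists of the remaining steps.

*Step 3: the remaining steps.* Choose $\rho>0$ so that the segments $\{se_1:|s-z|\le\rho\}$ around the teeth of $W_\ell$ are disjoint and $\mathcal W_\ell$ is affine, with positive margin, near each of them. Let $J_z$ be its Jacobian there. On such a segment the second component of $\mathcal W_\ell$ is $(J_z)_{21}(s-z)$, and $(J_z)_{21}\ne0$.

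Suppose that $|f_k|,\|B_k\|\le\eta\le1/2$ in the remaining steps. The discrete Gronwall inequality gives an absolute constant $C'$ such that

$$|\mathcal R_h(x)-x|\le C'\eta(1+|x|),\qquad\|M-I\|\le C'\eta.$$

Here $M$ is the product of the matrices $(I-hB_k\Lambda_k)^{-1}$ over these steps, for arbitrary diagonal $\Lambda_k$ with entries in $[0,1]$. Hence there is $\eta_\ell>0$, depending on $W_1,\dots,W_\ell$ but not on $h$, such that for $\eta\le\eta_\ell$:

(i) the second component of $\mathcal R_h\circ\mathcal W_\ell$ has opposite signs at the two ends of each segment;

(ii) $(MJ_z)_{21}\ne0$ for all such $M$ and all teeth $z$.

By (i), each segment contains the initial value of a discrete solution. Consider a kernel vector of an element of $\partial F$ at this solution. It satisfies $\delta u^k=\Lambda_k\delta x^k$ and $\delta x^0=se_1$ for some $s$. During $\mathcal W_\ell$, a control $u_j$ enters the state equation only when $x_j\ne0$, so the relevant entries of $\Lambda_k$ are ordinary derivatives. Thus $\delta x^N=sMJ_ze_1$. The terminal condition and (ii) force $s=0$, and the kernel vector vanishes. The solution is therefore regular.

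*Step 4: the parameters.* The contribution of $W_\ell$ to $B$ has $C^\ell$-norm $O(g_\ell)$. For fixed $g_\ell$, its contribution to $f$ has $C^\ell$-norm $O(\varepsilon_\ell)$. The constants may depend on $\ell$. Choose $g_1,\varepsilon_1,g_2,\varepsilon_2,\dots$ in turn, so that the earlier requirements hold and both norms are at most

$$2^{-\ell}\,\frac{\min\{1/2,\eta_1,\dots,\eta_{\ell-1}\}}{\sum_i|\omega_i|}.$$

Then $f$ and $B$ are of class $C^\infty$, and Step 3 applies to every $\ell$ with $\Delta_\ell\ge2^{-L}$. The largest such $\ell$ is $L-O(\log L)$. For this $\ell$ we have $\binom\ell n=L^n/n!-O(L^{n-1}\log L)$. □

**Remark 4.5.** The solutions above can be taken bounded uniformly in $h$. So the theorem also holds for a compact box $[0,\beta]^n$ with $\beta$ large, and the example then meets the assumptions that [17] places on $f$, $B$, $K$ and $E$.

Their initial values lie on a bounded segment. By the pigeonhole principle and Lemma 2.2, the least maximum-norm distance between two of them decays faster than any power of $h$. Hence, for boundary value problems, the convergence neighbourhoods of [17, Theorem 3.6] have no lower bound that is polynomial in $h$, even at regular solutions.

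### 4.2 Example 2

Theorem 4.4 shows that listing all solutions needs the time in Theorem 3.2, up to lower-order terms in the exponent and the factor $\Sigma^{O(1)}$. The second example concerns the question of whether any solution exists. The Exponential Time Hypothesis (ETH) [10] implies that no deterministic algorithm decides 3-SAT with $v$ variables in time $2^{o(v)}$.

**Theorem 4.6.** *Fix $n\ge3$ and assume ETH. Consider the systems*

$$x^k=x^{k-1}+\tfrac1N\big(f_k+B_k(x^k)^+\big)\quad(1\le k\le N),\qquad x^0_2=\dots=x^0_n=0,\quad x^N_1=x^0_1,$$

*with rational data of binary length $\Sigma$ and $|f_k|,\|B_k\|\le1$. No deterministic algorithm decides their solvability in time $2^{o((\log\Sigma)^{n-1})}$. In particular, none does so in polynomial time.*

*Proof.* Take a 3-SAT formula with $v$ variables. After removing repetitions it has $O(v^3)$ clauses. Let $\ell$ be minimal with $\binom\ell{n-1}\ge v$, so that $\ell=O(v^{1/(n-1)})$.

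Let $\Phi=\Phi_{n-1,\ell}$ act on $\bar x=(x_1,\dots,x_{n-1})$, with $g$ chosen below. Let $p$ be its length and put $\mu=g^{2p}$. Identify the readings of a marked ruler of order $r$ with $\{0,1\}^r$, and assign a different bit to each variable. By Lemma 4.3, every truth assignment is realized by a tooth.

*Literals.* For a literal, consider the ruler that carries its variable. Let $\theta_1<\dots<\theta_{2^r}$ be its thresholds and put $\theta_{2^r+1}=\infty$. Let $O$ be the union of the intervals $(\theta_i,\theta_{i+1})$ whose reading $i$ makes the literal true. Define

$$\phi(y)=\min\{1,\operatorname{dist}(y,\mathbb R\setminus O)/\mu\}.$$

Let $\Theta$ be the part of $\Phi$ before this ruler, and let $x_j$ be the coordinate it tests. The *value* of the literal at $\bar x$ is $\phi(\Theta(\bar x)_j)$. At a tooth it equals the truth value, because the margin is at least $\mu$. At an arbitrary $\bar x$, a literal and its negation never both have positive value.

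The function $g\mu\phi$ is a sum of at most $4\cdot2^\ell$ terms $b(y-\theta)^+$ with $|b|\le2g$. Run $\Theta$, add $\pm g\mu\phi(x_j)$ to $x_n$, and run $\Theta^{-1}$. This word leaves $\bar x$ unchanged and adds $\pm g\mu$ times the value of the literal to $x_n$.

*Clauses.* For each clause in turn, do the following.

1. Subtract $g\mu$ times the values of its literals from $x_n$.
2. Apply the *penalty* shear $x_1\leftarrow x_1+g(x_n+g\mu)^+$.
3. Add $g\mu$ times the values of its literals to $x_n$.

Let $W$ be the resulting word, and start it at a point $se_1$. Only the penalties have a net effect on $x_1$, and they are nonnegative. Hence $W_1(se_1)=s$ if and only if all penalties vanish.

As long as they vanish, $\bar x$ is the same before each clause and $x_n$ has returned to zero. The next penalty then vanishes exactly when the values of the literals in its clause add up to at least one. So a satisfying assignment gives a solution, by starting at its tooth. Conversely, at any solution every clause contains a literal of positive value. These literals are consistent and satisfy the formula.

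*Size.* The length of $W$ has a bound $2^\ell\ell^{O(1)}$ that does not depend on $g$ and is at least $p_{n-1}(\ell)$. Let $N$ be the least power of two exceeding three times this bound, and put $g=1/(4N)$. Realize each move by one step and fill up with idle steps. Then $\|B_k\|\le2gN\le1$.

All thresholds and offsets are $O(1)$. Scaling $W$ by a power of two of order $1/N$ therefore gives $|f_k|\le1$. This does not affect solvability, since the boundary conditions are homogeneous.

By Lemma 4.3, the instance has length $\Sigma=2^{O(\ell)}$ and is computed in time $2^{O(\ell)}$, which is $2^{o(v)}$ because $n\ge3$. An algorithm as in the statement would thus decide the formula in time $2^{o(\ell^{n-1})}=2^{o(v)}$. □

## Summary and Outlook

For affine DVIs with a P-matrix and box constraints, the unique discrete solution of the initial value problem gives way to at most $2^{(1+o(1))(\log N)^n/n!}$ isolated solutions of the boundary value problem. This holds for fixed dimensions, horizon and coefficient bounds. For $n\ge2$ the exponent is asymptotically sharp, even for one smooth problem and for regular solutions. A complete global method exists in quasi-polynomial time. Under ETH, polynomial time is impossible for $n\ge3$.

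Several questions remain. For deciding solvability, our lower and upper bounds have the exponents $n-1$ and $n$, and we do not know which is correct. The examples use time-dependent coefficients and extremely small scales. They therefore give no lower bound for constant coefficients or for solutions of moderate accuracy. It is also open whether the structure of the Pontryagin systems of differential games lowers the exponent.
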